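# Stable learning beyond tractable loss minimization, under cryptographic assumptions

Claude

*Autonomous unpublished manuscript*

**Most learning systems are built by choosing a loss and minimizing its average. Stability theory [1–3] explains predictivity without appeal to minimization, but its advantage in binary classification has been unclear. Every learnable class is learned by empirical risk minimization (ERM), and when ERM is too slow one can try a larger hypothesis space, a surrogate loss or training in stages. Here we show, under cryptographic assumptions, that these remedies can all fail together. We construct classes of VC dimension one that a leave-one-out stable algorithm learns in polynomial time, with arbitrary label noise. Now take any adaptively chosen sequence of bounded, efficiently computable losses on single examples, each efficiently minimizable to any inverse-polynomial accuracy under every distribution. On some noise-free problem from the class, all of them can be minimized to any prescribed inverse-polynomial tolerance while the resulting classifier remains essentially at chance. If injective one-way functions exist, this holds for any polynomial number of stages fixed before the class is built. If two-input functional encryption and non-interactive zero-knowledge proofs also exist, one class defeats every polynomial number of stages.**

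A system that learns from examples is usually specified by what it minimizes. A classifier may minimize a hinge loss, a language model a logarithmic loss, and an autoencoder a reconstruction error. Large systems minimize several such objectives in succession. This divides the work conveniently: the designer supplies losses whose near-minimizers predict well, and an optimizer finds a near-minimizer.

Poggio, Rifkin, Mukherjee and Niyogi [1] proposed to found learning theory on a property of the learning map, its stability when one example is deleted. Their aim was a theory that reaches beyond ERM. Yet several of their examples, including regularization, support vector machines and vicinal risk minimization, still minimize an average loss of some kind. One may therefore suspect that anything a stable algorithm learns efficiently can also be learned by efficiently minimizing well-chosen losses. We make this statement precise in Box 1 and show that, under cryptographic assumptions, it is false. Earlier separations are reviewed in Box 2.

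---

### Box 1: Formal definitions

**Errors.** An example is $z=(x,y)\in\{0,1\}^d\times\{0,1\}$, and $V(f,z)=\mathbf 1[f(x)\ne y]$. A training set $S$ has $n$ independent examples from a distribution $\mu$, and $S^i$ is $S$ without its $i$th example. The expected and empirical errors are $I[f]$ and $I_S[f]$.

**Efficiency.** All objects are indexed by a parameter $k$, and $d$ is polynomial in $k$. *Efficient* means computed by a randomized circuit of size polynomial in $k$. We write $\mathrm{negl}$ for a quantity eventually smaller than every inverse polynomial. We write $X\approx Y$ if every efficient test has negligible advantage in distinguishing $X$ from $Y$. All cryptographic assumptions are against circuits, so these bounds are uniform over fixed auxiliary data of a given polynomial length.

**Objectives.** An objective is a nonempty set $\Theta$ of strings of polynomial length, with an efficient loss $\ell(\theta,z)\in[0,1]$. The set $\Theta$ is otherwise arbitrary, and $\theta$ need not describe a classifier. The loss may include a penalty on $\theta$, and polynomially bounded losses can be rescaled. Put

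$$J_\mu(\theta)=\mathbb E_{z\sim\mu}\,\ell(\theta,z),\qquad \Delta_\mu(\theta)=J_\mu(\theta)-\min_\Theta J_\mu .$$

The objective is *$\tau$-tractable* if an efficient algorithm $A$ maps training sets of some polynomial size $n$ into $\Theta$, with $\mathbb E\,\Delta_\mu(A(S))\le\tau$ for every $\mu$.

**Procedures.** A procedure with $T$ stages produces a *run* $(\theta_1,\dots,\theta_T)$. The objective at stage $i$ depends on the context $\xi=(\theta_1,\dots,\theta_{i-1})$, which is an additional input to $\ell$. The parameter $\theta_i$ belongs to that objective's set, and $\Delta_\mu(\theta_i)$ refers to that objective. The procedure is $\tau$-tractable if one efficient algorithm $A(\xi,S)$ witnesses this for all contexts. The final classifier is any function of the run, efficient or not.

**Random problems.** A random problem is a distribution $\mu$ that can be sampled efficiently given a random seed of polynomial length. The seed is drawn once and is common to all examples.

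---

### Box 2: Known limits of minimization

For binary classification, learnability is equivalent to finite VC dimension, and ERM then succeeds [4]. ERM can fail in Vapnik's general setting, where stability still characterizes learnability [5]. It can also fail for multiclass problems [6] and partial concepts [7]. Those separations are statistical and do not apply to ordinary binary classes.

Pitt and Valiant [8] showed that ERM over a binary class can be hard although ERM over a larger class is easy. If only computability is required, enlargement always works: every computably learnable class lies in a VC class with a computable ERM [9].

Surrogate losses are justified by inequalities that convert near-minimality into small classification error [10]. Their limitations are known for particular families, such as convex losses on linear predictors [11].

Our procedures extend Kearns's statistical queries [12], because estimating the mean of $q(z)$ amounts to minimizing $(\theta-q(z))^2$. As in that model, any answer within the tolerance is allowed. Here, however, a query may be any tractable objective.

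---

The learning algorithm we need is elementary. A *prototype rule* is a deterministic polynomial-time map $(x_1,x_2,x)\mapsto h_{x_1,x_2}(x)\in\{0,1\}$. It *reconstructs* a class $\mathcal C$ if, on every finite set of inputs, each $c\in\mathcal C$ agrees either with the zero function or with some $h_{x_1,x_2}$ whose prototypes $x_1,x_2$ belong to that set. This is a sample compression scheme of size two [13].

The *prototype algorithm* compares the zero function and all $h_{x_i,x_j}$ formed from training inputs, and returns the one, $f_S$, with least empirical error. Ties go first to zero and then to the lexicographically first pair of strings.

**Theorem A.** *Suppose that a prototype rule reconstructs $\mathcal C$, and put $\varepsilon_n=2/n+\sqrt{\ln(2n^2+2)/(2n-4)}$. The prototype algorithm is deterministic and symmetric and runs in polynomial time. For every $\mu$, $n\ge4$ and $i$,*

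$$\mathbb E\,|I[f_S]-I_S[f_S]|\le\varepsilon_n,\qquad \mathbb E\,\big(I[f_S]-\inf_{\mathcal C}I\big)_+\le2\varepsilon_n,\qquad \mathbb P(f_S\ne f_{S^i})\le\varepsilon_{n-1}+\frac6n .$$

Deleting an example therefore usually leaves the hypothesis unchanged. This gives all three conditions of $\mathrm{CVEEE}_{\rm loo}$ stability [1], with probabilities taken for each index as in [3]. The rates do not depend on $d$. Theorem A follows by standard arguments (Box 3).

Our main results show that tractable minimization cannot replace this algorithm. Say that $\mathcal C$ *resists $T$ stages* if there is a random problem $\mu$, labelled by a member of $\mathcal C$ except with negligible probability, with the following property. Every $\tau$-tractable procedure with $T$ stages has a random run, jointly distributed with $\mu$, such that:

1. $\max_i\mathbb E\,\Delta_\mu(\theta_i)\le3\tau+\mathrm{negl}$;
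2. every classifier that is a function of the run has expected error exactly $1/2$.

**Theorem B.** *Assume that injective one-way functions exist. For every polynomial $T(k)$ there is a class of VC dimension one that is reconstructed by a prototype rule and resists $T$ stages. For every $\epsilon>0$, one can arrange that $T\ge d^{1-\epsilon}$ for large $k$.*

**Theorem C.** *Assume in addition the two-input functional encryption and non-interactive zero-knowledge proofs specified in Box 7. Then one class of VC dimension one is reconstructed by a prototype rule and resists $T$ stages for every polynomial $T$.*

**Corollary.** *Let $\mathcal C$ resist $T$ stages. Take a procedure with $T$ stages that is $\tau$-tractable for every inverse polynomial $\tau$, and any inverse polynomials $\gamma,\delta$. For all large $k$, some distribution labelled by a member of $\mathcal C$ admits a run that solves every stage to within $\gamma$ and whose classifier has error at least $1/2-\delta$.*

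*Proof.* Take $\tau=\gamma\delta/(12T)$. By Markov's inequality, the probability that some stage exceeds $\gamma$, or that $\mu$ is not labelled by a member of $\mathcal C$, is at most $\delta/4+\mathrm{negl}<\delta$. If all other outcomes had error below $1/2-\delta$, the expected error would be below $1/2$. ∎

An efficient exact minimizer of an empirical objective is a $\tau$-tractable optimizer whenever its expected generalization gap is at most $\tau$ for every distribution. The theorems thus apply to ERM, penalized surrogate losses and bounded log-likelihoods whenever these are efficient and generalize. For instance, one stage already excludes efficient ERM over any efficiently evaluated class of polynomial VC dimension that contains $\mathcal C$.

The proofs exploit a simple difference: an average loss sees examples one at a time, whereas an algorithm can compare them. In our problems, two examples unlock each other's contents. We replace the distribution by one whose examples look the same individually but no longer unlock each other. The old solution still scores well, so a tractable optimizer must match its score without the key. Whatever the objective gained from the hidden contents is therefore retained, and we can start again with new keys. A bounded objective cannot keep gaining, so the typical gain is small. For Theorem B, a binary counter fits $2^k$ repetitions into inputs of polynomial length.

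Examples that carry keys to other examples go back to Blum [14]. Bun and Zhandry [15] combined encrypted examples with proofs of well-formedness, as we do in Theorem C. Objects that work with ordinary partners but not with each other recall dual system encryption [16].

---

### Box 3: Proof of Theorem A

Condition on the two examples defining a candidate; if fewer are used, condition on additional ones. Its mean error on the remaining $n-2$ examples obeys Hoeffding's bound and differs from its empirical error by at most $2/n$. The maximal inequality for sub-Gaussian variables, applied to the $n^2+1$ candidates, gives the first estimate.

Reconstruction gives $I_S[f_S]\le I_S[c]$ for each $c\in\mathcal C$. Since $\mathbb E|I_S[c]-I[c]|\le\varepsilon_n$, the second estimate follows.

Let $B_i$ be the event that the pair selected on $S$ is unavailable in $S^i$. This happens for at most two indices, so $\mathbb P(B_i)\le2/n$. Put $D=V(f_{S^i},z_i)-V(f_S,z_i)$. Outside $B_i$, both selected candidates are available on both training sets, and optimality gives

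$$0\le(n-1)\big(I_{S^i}[f_S]-I_{S^i}[f_{S^i}]\big)\le D .$$

If $D=0$, the candidates tie on both sets and therefore coincide. Hence $\mathbf 1[f_S\ne f_{S^i}]\le D+2\cdot\mathbf 1_{B_i}$. By symmetry, $\mathbb E I_{S^i}[f_S]=\mathbb E I_S[f_S]$, so

$$\mathbb E D=\mathbb E I[f_{S^i}]-\mathbb E I_S[f_S]\le\varepsilon_{n-1}+\mathbb E\big(I_{S^i}[f_{S^i}]-I_{S^i}[f_S]\big)\le\varepsilon_{n-1}+\frac2n .$$

This proves the third estimate. ∎

---

### Box 4: Comparing optimal values

Fix a $\tau$-tractable objective with optimizer $A$. For a random problem $\mu$, define $v(\mu)=\mathbb E\min_\Theta J_\mu\in[0,1]$.

**Lemma 1.** *Let $(S,z)$ consist of $n+1$ examples from a random problem $\mu$. Let $z'$ be an example from a random problem $\nu$, and let $S'$ be a training set independent of $z'$ given the seed of $\nu$. If $(S,z)\approx(S',z')$, then*

$$v(\nu)\le\mathbb E J_\nu(A(S'))\le v(\mu)+\tau+\mathrm{negl}.$$

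*Proof.* The first inequality holds because $A(S')\in\Theta$. Since $A$ and $\ell$ are efficient,

$$\mathbb E J_\nu(A(S'))=\mathbb E\,\ell(A(S'),z')\le\mathbb E\,\ell(A(S),z)+\mathrm{negl}\le v(\mu)+\tau+\mathrm{negl}.\qquad∎$$

The same proof applies when the objective has a random context $\xi$, provided that $(\xi,S,z)\approx(\xi,S',z')$ and that $\xi$ is independent of these examples given the seeds. In that case $v$ also averages over $\xi$.

---

### Box 5: The class for Theorem B

**Standard tools.** One-way functions give pseudorandom generators of any polynomial stretch [17] and pseudorandom functions [18]. Fix a generator $g:\{0,1\}^k\to\{0,1\}^{3k}$ and a pseudorandom function $F_\kappa$ with $k$-bit keys and $2k$-bit values.

An injective one-way function also gives polynomial-time maps $o,G$ on $\{0,1\}^k$ such that $o$ is injective and

$$(o(a),G(a))\approx(o(a),U).$$

Here $a$ and $U$ are independent and uniform, and $G$ has any desired polynomial length. To construct these maps, split $a$ into $\lambda=\lfloor\sqrt{k/2}\rfloor$ pairs of $\lambda$-bit strings and a remainder. Let $o$ apply the one-way function to the first string of each pair and copy everything else. The $\lambda$ inner products modulo 2 are pseudorandom given $o(a)$, by the Goldreich–Levin theorem [19] and a hybrid argument. Let $G$ stretch them.

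Write $G(a)=(\chi(a),\kappa(a),M(a))$, where the first two parts have $k$ bits each.

**Sealed strings.** Identify $\{0,1\}^k$ with the field $\mathbb F=\mathrm{GF}(2^k)$. For a key $\alpha=(a,a')\in\mathbb F^2$ and a string $w$, let $m=w\oplus M(a)$, truncating the mask as needed. Cut $m$ into field elements $m_1,m_2,\dots$, padding with zeros. Define

$$[w]_\alpha=\Big(o(a),\ \chi(a),\ a'+\sum_{i\ge1}m_ia^i,\ m\Big).$$

We say that this string has *key* $\alpha$ and *content* $w$. Given a proposed key, one can check it and recover the content. A *blank* is a string $(o(a),U)$ of the same length, with $a,U$ independent and uniform.

**Lemma 2.**

*(i) For fixed $w$ and uniform $\alpha$, the pair $([w]_\alpha,\kappa(a))$ is indistinguishable from a blank and an independent uniform string.*

*(ii) Every string has at most one key and content. A blank has a key with probability at most $2^{-k}$.*

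*(iii) Given two distinct strings of equal length, one can find their common key, or determine that there is none, in deterministic polynomial time.*

*Proof.* The third component is uniform and independent of $a$, because of $a'$. Replacing $G(a)$ by a uniform string then proves (i).

The first component determines $a$, and the last two then determine $a'$ and $w$. The second component of a blank equals $\chi(a)$ with probability $2^{-k}$. This proves (ii).

Distinct strings with a common key have different last components $m,m'$. If their third components are $t,t'$, then $a$ is a root of the nonconstant polynomial $\sum_i(m_i+m_i')X^i+t+t'$. In characteristic two, the field can be constructed and all roots found in deterministic polynomial time [20, 21]. Testing each root proves (iii). ∎

Part (iii) is the familiar attack on polynomial authentication with a repeated nonce [22].

**Commitments.** Let $p=(p_1,\dots,p_k)$ have $3k$-bit entries, let $s=(s_1,\dots,s_k)$ have $k$-bit entries, and let $\rho\in\{0,1\}^k$. Following Naor [23], put

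$$u(p,\rho,s)=\big(g(s_i)\oplus\rho_ip_i\big)_{i\le k}.$$

Call $p$ *binding* if no $p_i$ is the sum of two values of $g$. In that case $u$ determines $\rho$. A uniform $p$ is binding except with probability at most $k2^{-k}$.

**A similarity relation.** Strings of level 0 are single bits, and $\sim$ on them is equality. A string of level $j$ has the form $x=(p,\rho,s,e,q)$. Here $e$ has the length of a sealed value of $u$, and $q$ has the length of a sealed string of level $j-1$.

For two such strings, write $u,u'$ for their commitment values. Define $x\sim x'$ to mean that $p=p'$ and one of the following holds.

- **(a)** $(u,e)=(u',e')$, and either $q=q'$, or $q,q'$ have a common key and related contents.
- **(b)** $e\ne e'$, and they have a common key $(a,a')$, with contents $u,u'$. Moreover, $q,q'$ have keys $F_{\kappa(a)}(\rho),F_{\kappa(a)}(\rho')$ and related contents.

Each level adds a fixed polynomial in $k$ to the length and makes at most one recursive call. By Lemma 2, the relation is decidable in polynomial time for polynomially many levels.

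A *cluster* is a nonempty set $\Gamma$ such that $\{x':x\sim x'\}=\Gamma$ for every $x\in\Gamma$. Let $\mathcal C$ consist of the zero function and the indicators of clusters of level $Tk$. Distinct clusters are disjoint, so $\mathcal C$ has VC dimension at most one; the next lemma shows that clusters exist. The rule $h_{x_1,x_2}(x)=\mathbf 1[x_1\sim x]$ reconstructs $\mathcal C$.

The input length is $d=O(Tk^{c_0})$, where $c_0$ depends only on the one-way function. Taking $T$ to be a high power of $k$ gives $T\ge d^{1-\epsilon}$.

**Lemma 3.** *Let $\Gamma$ be a cluster of level $j-1$. If $p$ is binding and $\alpha=(a,a')$, then*

$$\big\{(p,\rho,s,[u(p,\rho,s)]_\alpha,[w]_{F_{\kappa(a)}(\rho)}):\ \rho,s\text{ arbitrary},\ w\in\Gamma\big\}\tag{1}$$

*is a cluster of level $j$. For any $p,u^*,\beta$ and any $e^*$ without a key, so is*

$$\big\{(p,\rho,s,e^*,[w]_\beta):\ u(p,\rho,s)=u^*,\ w\in\Gamma\big\},\tag{2}$$

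*provided it is nonempty. Each construction takes disjoint clusters to disjoint clusters.*

*Proof.* Take $x$ in the set and any $x'$ with the same $p$.

For (1), suppose first that $(u,e)=(u',e')$. Binding gives $\rho=\rho'$. Thus $x'$ belongs to the set exactly when $q'$ has the same key as $q$ and has content in $\Gamma$. Since keys are unique and $\Gamma$ is a cluster, this is condition (a).

Suppose instead that $(u,e)\ne(u',e')$. Membership requires $e'=[u']_\alpha$, which forces $e'\ne e$. The only possible common key is $\alpha$, so membership is exactly condition (b).

For (2), condition (b) never holds, because $e^*$ has no key, and condition (a) is exactly membership. Disjointness follows from the uniqueness of contents. ∎

---

### Box 6: Proof of Theorem B

An *encoder* maps a string $w$ of one level to a random string of the next. Its parameters are drawn once, and its other choices are fresh for each example. There are four kinds.

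- **Open.** The parameters $p$ and $\alpha=(a,a')$ are uniform. Choose uniform $\rho,s$ and output $(p,\rho,s,[u]_\alpha,[w]_{F_{\kappa(a)}(\rho)})$, where $u=u(p,\rho,s)$.
- **Locked.** The parameters are a uniform $\alpha$ and uniform strings $s_i^0,s_i^1$. Set $p_i=g(s_i^0)\oplus g(s_i^1)$. Choose uniform $\rho$, put $s_i=s_i^{\rho_i}$, and use the same output formula. Now $u$ always equals $u^*=(g(s_i^0))_i$.
- **Empty.** Choose $p,\rho,s$ as for a locked encoder. Output $(p,\rho,s,e^*,q)$, where $e^*$ is a blank drawn once and $q$ is a fresh blank. The input $w$ is ignored.
- **Closed.** Proceed as for an empty encoder, but set $q=[w]_\beta$, where $\beta$ is a uniform key drawn once.

The locked choice of $p$ is the equivocal form of Naor's commitment [24]. Related hidden collisions are used in [25].

**Lemma 4.** *Fix any $n+1$ input strings, with $n$ polynomial. Then:*

*(i) The outputs of an open encoder are indistinguishable from those of the following experiment. Draw a locked encoder. Encode the first $n$ strings by the open rule, using its $p$ and $\alpha$. Encode the last by the locked rule.*

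*(ii) The outputs of a locked encoder are indistinguishable from those of an empty encoder.*

*(iii) The outputs of an empty encoder are indistinguishable from $n$ such outputs followed by one output of a closed encoder with the same $s_i^0,s_i^1,e^*$.*

*Proof.* (i) In the second experiment, the last example has uniform $\rho,s$, and $p_i=g(s_i)\oplus g(s_i^{1-\rho_i})$. The strings $s_i^{1-\rho_i}$ are independent and are used nowhere else. Replacing their images under $g$ by uniform strings gives the first experiment.

(ii) The key $\alpha$ enters only through the single string $[u^*]_\alpha$ and through $\kappa(a)$. By Lemma 2(i), replace these by a blank and an independent uniform key. Then replace $F$ by a random function. The values of $\rho$ are distinct except with negligible probability, so the inputs are now sealed under independent keys. Lemma 2(i) replaces each sealed input by a fresh blank.

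(iii) The key $\beta$ is used once, so Lemma 2(i) applies. ∎

**The counter.** For $0\le\sigma<2^k$, let $\Phi_\sigma$ be a composition of $k$ independent encoders. The $j$th from the inside is open if the $j$th least significant binary digit of $\sigma$ is 0, and closed if it is 1. A *block* $\Phi$ is $\Phi_\sigma$ with uniform $\sigma$, drawn once. Encoders act on examples by transforming the input and keeping the label.

**Lemma 5.** *Let $W$ be a random problem, independent of the block $\Phi$, whose label is a fair bit for every seed. Let $\overline W$ be its mean distribution, sampled by drawing a new seed for each example. For every $\tau$-tractable objective,*

$$v(\Phi\overline W)\le v(\Phi W)+2\tau+\mathrm{negl}.$$

*Proof.* Fix $\sigma<2^k-1$, and let $j$ be the position of its lowest zero digit. Obtain $\nu$ from $\Phi_\sigma W$ by making the $j$th encoder locked instead of open. Lemma 4 remains valid when the inputs and labels are generated by the inner encoders and $W$, and when the outer encoders are applied afterwards. Part (i) and Lemma 1 therefore give

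$$v(\nu)\le v(\Phi_\sigma W)+\tau+\mathrm{negl}.$$

Next consider the experiment in which the $j$th encoder is empty. Its inputs do not depend on the inner encoders or on $W$, and its labels are independent fair bits. By Lemma 4(ii), $n+1$ examples from $\nu$ are indistinguishable from $n+1$ examples from this experiment.

In $\Phi_{\sigma+1}$, the $j$th encoder is closed and the outer encoders have the same kinds as before. By Lemma 4(iii), the last example of the empty experiment can be replaced by one from $\Phi_{\sigma+1}\overline W$. The outer parameters and $s_i^0,s_i^1,e^*$ are shared, while $\beta$ and the inner encoders are new. Lemma 1 now gives $v(\Phi_{\sigma+1}\overline W)\le v(\nu)+\tau+\mathrm{negl}$. Hence

$$v(\Phi_{\sigma+1}\overline W)\le v(\Phi_\sigma W)+2\tau+\mathrm{negl}.$$

The negligible term is uniform in $\sigma$. Sum over $\sigma<2^k-1$, add the trivial inequality $v(\Phi_0\overline W)\le v(\Phi_{2^k-1}W)+1$, and divide by $2^k$. ∎

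**The problem.** Draw a fair bit $b$. Let $W_b$ produce a uniform bit $w$ with label $\mathbf 1[w=b]$. Take independent blocks, with $\Phi^{(1)}$ outermost, and set

$$\mu=\Phi^{(1)}\cdots\Phi^{(T)}W_b .$$

Except with probability at most $Tk^22^{-k}$, every open encoder has binding $p$ and every closed encoder has keyless $e^*$. Lemma 3 then carries $\{b\}$ and $\{1-b\}$ to disjoint clusters containing their respective encodings. So $\mu$ is labelled by a member of $\mathcal C$.

**The run.** Let $\mu_i$ be the conditional mean of $\mu$ given the first $i$ blocks. At stage $i$, draw a fresh training set $S_i$ from $\mu_i$ and set $\theta_i=A(\xi,S_i)$, where $\xi=(\theta_1,\dots,\theta_{i-1})$.

Condition on $\xi$ and the first $i-1$ blocks. These are independent of the remaining blocks and of $b$. Composing the loss and its optimizer with the fixed outer blocks gives a $\tau$-tractable objective on the inner examples. Apply Lemma 5 to it, with $\Phi=\Phi^{(i)}$ and $W=\Phi^{(i+1)}\cdots\Phi^{(T)}W_b$. This gives $v(\mu_i)\le v(\mu)+2\tau+\mathrm{negl}$, uniformly in the conditioned data.

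Since $J$ is linear in the distribution and $\theta_i$ is independent of the inner blocks and $b$,

$$\mathbb E J_\mu(\theta_i)=\mathbb E J_{\mu_i}(\theta_i)\le v(\mu_i)+\tau\le v(\mu)+3\tau+\mathrm{negl}.$$

This is the first requirement for resistance.

Finally, $b$ is independent of the run and of all the blocks. Changing $b$ preserves the input distribution and reverses every label. Any classifier determined by the run therefore has expected error $1/2$. ∎

---

### Box 7: Proof of Theorem C

We assume two further primitives, with uniform polynomial-time algorithms and deterministic decryption and verification.

**Two-input functional encryption** [26, 27]. For a polynomial-size function $\varphi$, a setup algorithm produces a secret key $sk$ and a public evaluation key $ek$. Encrypting each message for both argument positions, we always have

$$\mathrm{Dec}_{ek}(\mathrm{Enc}_{sk}(m),\mathrm{Enc}_{sk}(m'))=\varphi(m,m').$$

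Suppose that two lists of the same polynomial length satisfy $\varphi(m_i,m_j)=\varphi(m'_i,m'_j)$ for all $i,j$, including $i=j$. Then their encryptions are indistinguishable given $ek$.

**Non-interactive zero-knowledge proofs for NP** [28]. Proofs are checked against a random reference string, and honest proofs are always accepted. Except with negligible probability over that string, no false statement of the given length has an accepted proof. For any polynomial list of true statements, the reference string and honest proofs are indistinguishable from the output of an efficient simulator given only the statements.

**The class.** There are $N=2^k$ *ranks*. Choose uniform $\kappa$ and put $K_j=F_\kappa(j)$ for $j<N$. Choose $K_N\in\{0,1\}^{2k}$ independently and uniformly. Let $B_K$ be a one-bit pseudorandom function with $2k$-bit keys.

Messages have the form $(j,t,K)$, where $t$ is a tag. The function $\varphi$ returns $\bot$ if the two tags agree. Otherwise it returns the third entry of the message of lower rank, using the first message in a tie.

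The public data $p$ consist of the reference string, $ek$, and the tuple $(sk,\kappa,K_N)$ sealed under a uniform key. An honest input of rank $j$ is $x=(p,t,e,\pi)$, where

$$t=[j]_\alpha\ \text{ for a fresh uniform }\alpha,\qquad e=\mathrm{Enc}_{sk}(j,t,K_j).$$

The proof $\pi$ certifies that $t,e$ have this form for some rank, using the secrets sealed in $p$.

Except with negligible probability, the reference string is sound and $K_N\ne K_j$ for all $j<N$. Call such a setup *good*. Call an input *valid* if it begins with $p$ and its proof is accepted. In a good setup, every valid input has the displayed form, and its tag determines its rank.

Define $c_{p,b}(x)=1$ when $x$ is valid, has rank $N$ and satisfies $B_{K_N}(t)=b$. Let $\mathcal C$ consist of zero and all $c_{p,b}$ with good setups. The data $p$ determine the secrets, so these functions have disjoint supports and the VC dimension is one.

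**The prototype rule.** Let $h_{x_1,x_2}$ accept $x$ if it is valid for the public data of $x_1$ and either $t\in\{t_1,t_2\}$, or

$$t_1\ne t_2,\qquad \mathrm{Dec}(e_1,e)=\mathrm{Dec}(e_1,e_2)=K\in\{0,1\}^{2k},\qquad B_K(t)=B_K(t_1).$$

Suppose that $x_1,x_2$ are positive for $c_{p,b}$ and have different tags. Then $\mathrm{Dec}(e_1,e_2)=K_N$. A valid input sharing one of their tags is positive. For any other valid input, of rank $j$, we have $\mathrm{Dec}(e_1,e)=K_j$, which equals $K_N$ only if $j=N$. Hence $h_{x_1,x_2}=c_{p,b}$.

If all positive inputs in a finite set share one tag, then $h_{x_1,x_1}$ agrees with $c_{p,b}$ on that set for any positive $x_1$ in it. If there are none, zero agrees. Thus the rule reconstructs $\mathcal C$.

**The problem and the run.** Draw a setup and a fair bit $b$. Let $\mu_j^a$ generate honest inputs of rank $j$ with labels $\mathbf 1[B_{K_a}(t)=b]$. Let $\mu_j^*$ generate the same inputs with independent fair labels. The problem is $\mu=\mu_N^N$.

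At stage $i$, draw $S_i$ from $\mu_{2i}^*$ and set $\theta_i=A(\xi,S_i)$. For large $k$ we have $2T<N$. The bit $b$ is independent of the run and the setup, so every resulting classifier has expected error $1/2$.

Fix $i$ and put $a=2i-1$. The context $\xi$ is computed efficiently from examples of ranks below $a$. Writing $n\times\nu$ for $n$ examples from $\nu$, we claim that

$$\big(\xi,\ (n+1)\times\mu\big)\approx\big(\xi,\ n\times\mu_a^a,\ 1\times\mu_{a+1}^a\big),\tag{3}$$

$$\big(\xi,\ (n+1)\times\mu_{a+1}^a\big)\approx\big(\xi,\ n\times\mu_{a+1}^*,\ 1\times\mu\big).\tag{4}$$

In each of the four experiments, first simulate the reference string and all proofs. The keys that seal the secrets and the ranks are then used nowhere else, so Lemma 2(i) replaces the sealed secrets and all tags by blanks. Next replace $F_\kappa$ by a random function. These changes are indistinguishable. Afterwards the $K_j$ are independent and uniform, and the tags are independent of the ranks.

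For (3), couple $K_N$ on the left with $K_a$ on the right, call the common value $K$, and use the same tags. The labels then agree. Pairs with equal tags give $\bot$ on both sides; this includes the last message paired with itself. Every other pair of new messages gives $K$. Every other pair involving an earlier message gives the key of the lower rank, which is the same on both sides. Security of the encryption proves (3).

For (4), no encrypted message has rank $a$, so $K_a$ enters only through the labels on the left. The tags are distinct except with negligible probability. Pseudorandomness of $B$ therefore replaces those labels by independent fair bits. The labels on the right are also independent fair bits, because $b$ is used only for the last one. It remains to change the last message from $(a+1,t,K_{a+1})$ to $(N,t,K_N)$. All other messages have rank at most $a+1$, so no value of $\varphi$ changes. This proves (4).

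Apply Lemma 1, with context $\xi$, to (4) and then to (3):

$$\mathbb E J_\mu(\theta_i)\le v(\mu_{a+1}^a)+\tau+\mathrm{negl}\le v(\mu)+2\tau+\mathrm{negl}.$$

The bound is uniform in $i$, and the construction does not depend on $T$. ∎

---

Some computational assumption is necessary for these results. If $\mathrm P=\mathrm{NP}$, one can minimize the empirical error over zero and all $h_{x_1,x_2}$, including prototypes outside the training set, in polynomial time. This space has at most $2^{2d}+1$ members, so its minimizers generalize from polynomially many examples.

The scope of the theorems is also specific. The losses are bounded averages over single examples; losses that couple several independent examples, and min–max formulations, are not covered. The optimizers must work under every distribution, as in the distribution-free theory of [1], although the proofs use only efficiently samplable ones. Finally, a particular optimizer may still predict well because of which near-minimizer it selects. Its success then has to be explained by a further property of the learning map, since near-minimality does not imply it.

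Our classes are artificial. We do not know whether a natural class shows the same separation, or whether one-way functions alone suffice for Theorem C.

The authors of [1] suggested that the algorithm by which a language is acquired might be easier to describe than the class of grammars it acquires. Theorem B gives a computational instance of that possibility. Its algorithm keeps one example and accepts whatever is similar to it, and its languages are exactly the sets that this rule recovers from any one of their members. The algorithm is stable, consistent and efficient. Yet, if injective one-way functions exist, no tractable objective in the sense of Box 1 can account for its success through near-minimality alone.
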